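# Counterfactual Identifiability of Bijective Causal Models without the Backdoor Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nasr-Esfahany, Alizadeh and Shah proved that a bijective mechanism with a $d$-dimensional outcome has identifiable counterfactuals when an observed variable satisfies the backdoor criterion and a variability condition. We allow the backdoor criterion to fail through a hidden confounder with an unknown finite number of states. For continuous treatments, variability on a dense set is then necessary and sufficient for identifiability. This holds for almost every choice of noise components and for every choice of Gaussian ones, with arbitrary smooth bijective mechanisms. In particular, a single proxy with $d+1$ values can suffice, however many states the confounder has. The generic result also covers semiparametric continuous confounding.

## 1 Introduction

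*Nature loves to hide.* (Heraclitus, fragment 123)

Counterfactuals occupy the top of the causal hierarchy (Pearl, 2009). They ask what a particular unit's outcome would have been under another treatment, and even experiments generally leave the answer open. A *bijective generation mechanism* (BGM) reduces the question to a matching problem. If $V=f(X,U)$ is invertible in the noise $U$, we need to know which outcomes under different treatments share a value of $U$.

Nasr-Esfahany, Alizadeh and Shah (2023, Thm. 5.3) solved this problem for $U,V\in\mathbb R^d$ using an observed variable $Z$. Their result, which we call the *BC theorem*, has two main hypotheses. The backdoor criterion (BC) requires $U\perp X\mid Z$. Variability requires $Z$ to change the density of $U$ in enough directions at every point. A single omitted binary confounder, or any error in measuring $Z$, can break the first hypothesis.

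This paper replaces BC with the assumption that the remaining confounding has a finite description of unknown size (§4). No independence between the noise and the observed variables is assumed. We show that variability on a dense set characterizes identifiability for almost every choice of noise components (§5.1). When the hidden confounder has finitely many states, the same characterization holds for all Gaussian components, even against alternative models that are not Gaussian (§5.2). We also give a sufficient condition for finitely many treatments (§5.3).

Our results leave out an exceptional set of noise densities, which the BC theorem does not need in its smaller model class. We prove that some exceptions are unavoidable, and that countably many hidden states destroy identifiability (§5.4).

## 2 Preliminaries

**Notation:** Smooth means $C^\infty$. Gradients $\nabla$ and Jacobian matrices $J$ are taken in the noise coordinate. The $s$-jet of a function at a point lists its derivatives of order at most $s$. A scalar $s$-jet on $\mathbb R^d$ has $m_s=\binom{s+d}{d}$ entries.

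**Almost Every:** Let $q=(q_1,\dots,q_K)$ be positive smooth functions on $\mathbb R^d$. Enumerate as $\psi_1,\psi_2,\dots$ the $\mathbb R^K$-valued functions with one entry $u^\alpha e^{-|u|^2}$ and all other entries zero. Set
$$G=\sum_l \eta_l\,2^{-l}\psi_l/\|\psi_l\|_{C^l},$$
with $\eta_l$ independent and uniform on $[-1,1]$. The random function $G$ and each of its derivatives are bounded.

A property holds for *almost every* $q$ if, for every $q$ and every $\varepsilon>0$, it holds with probability one at $(q_ke^{\varepsilon G_k})_k$. This is prevalence (Hunt et al., 1992) with an explicit perturbation. The perturbation preserves positivity and integrability.

**Differential Algebra:** We use two published results.

* **(Ax, 1971, Thm. 3.)** If $\sigma_1,\dots,\sigma_n\in\mathbb R[[t_1,\dots,t_d]]$ have no constant terms and are linearly independent over $\mathbb Q$, then $\mathbb R(\sigma_1,\dots,\sigma_n,e^{\sigma_1},\dots,e^{\sigma_n})$ has transcendence degree at least $n$ over $\mathbb R$.
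* **(Rosenlicht, 1976, Prop. 4.)** Let $\mathbb R\subset I\subset E$ be fields, $y_k\in E\setminus\{0\}$, $R\in E$ and $c_k\in\mathbb R$. If $\sum_k c_k\,\delta y_k/y_k=\delta R$ for every derivation $\delta$ of $E$ vanishing on $I$, then $R$ is algebraic over $I$.

Rosenlicht's statement uses Kähler differentials, whose dual is the space of derivations, and rationally independent $c_k$. The version above follows by writing the $c_k$ in a $\mathbb Z$-basis of the group they generate.

## 3 Related Work

**Counterfactual Identification in BGMs:** Besides the BC theorem, Nasr-Esfahany et al. (2023) treat scalar monotone mechanisms under no confounding or with a valid instrument. Their variability condition draws on nonlinear ICA (Hyvärinen et al., 2019). Braun et al. (2026) describe all compatible counterfactual maps for finite treatments through a symmetry group, still assuming BC. Other work restricts the mechanism to triangular maps (Chen and Du, 2025; Tan et al., 2026) or optimal transport maps (Ribeiro et al., 2025; Kono, 2026). We assume none of these shapes, and neither BC nor a valid instrument.

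**Discrete Hidden Confounders:** The closest result is that of Burauel et al. (2024), which builds on Kivva et al. (2022). It needs no auxiliary variable, but both the true and the alternative model must have piecewise affine mechanisms and Gaussian mixture noise, for treatment and outcome alike. We use an auxiliary variable. In return, we allow arbitrary smooth bijections, any treatment assignment, and nonparametric noise components.

**Proxy Variables:** Miao et al. (2018) identify interventional distributions under a $K$-state confounder from two proxies with at least $K$ values each. Saha et al. (2026) combine several proxies through mixture learning. Single-proxy results use, for example, a known error mechanism (Kuroki and Pearl, 2014; Vollmer et al., 2026) or a deterministic outcome (Xu and Gretton, 2023). Corollary 5.2 identifies individual counterfactuals from one proxy with an unknown error mechanism, and its rank requirement does not grow with $K$.

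**Proof Techniques:** Counting Taylor coefficients to exclude functional representations goes back to Hilbert and Ostrowski (see Ostrowski, 1920). We combine it with multijet transversality (Golubitsky and Guillemin, 1973). The Gaussian proof uses differential invariants in the manner of Cartan (see Olver, 1995), and Step 1 of Lemma A.2 follows Ax (1971). The necessity proof uses a one-dimensional rearrangement as in Moser (1965).

## 4 Problem Formulation

The treatment $X$ ranges over a connected open subset $\mathbb X$ of a Euclidean space, except in §5.3. The auxiliary variable $Z$ ranges over any set $\mathcal Z$.

**Models:** A model is a pair $(f,p)$ with $V=f(X,U)$. The BGM $f:\mathbb X\times\mathbb R^d\to\mathbb R^d$ is smooth, and each $f_x=f(x,\cdot)$ is a diffeomorphism. The conditional noise density $p(u\mid x,z)$ is positive and smooth in $(x,u)$. The data are the conditional densities of $V$ at all $(x,z)\in\mathbb X\times\mathcal Z$. The counterfactual of $(x,v)$ under $x'$ is $f_{x'}(f_x^{-1}(v))$.

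Given another model $(\hat f,\hat p)$, put $g_x=f_x^{-1}\circ\hat f_x$, which is jointly smooth in $(x,u)$. The models produce the same data exactly when
$$\hat p(u\mid x,z)=p(g_x(u)\mid x,z)\,|\det J_{g_x}(u)|.\tag{1}$$
They produce the same counterfactuals exactly when $g_x$ does not depend on $x$ (Nasr-Esfahany et al., 2023, Prop. 6.2). We call $f$ *counterfactually identifiable in a class* if every model in the class with the same data has the same counterfactuals. BC is the class in which $p(u\mid x,z)$ does not depend on $x$. We study two larger classes.

**Finitely Many Hidden States:** A model is in $\mathbb M_{\rm mix}$ if, for each $z$,
$$p(u\mid x,z)=\sum_{k=1}^K a_k(x,z)\,q_k(u),\qquad a_k\ge0,\tag{2}$$
with positive, smooth, integrable *components* $q_k$. Both $K$ and $q$ are unknown and may depend on $z$. This expresses $U\perp X\mid(Z,H)$ for a hidden $H$ with finitely many states. BC is the case $K=1$.

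**Confounding of Finite Type:** Fix a countable collection $\mathcal C$ of smooth functions on open subsets of Euclidean spaces. We require it to contain $\exp$, $\log$ and the integer polynomials, and to be closed under composition and partial differentiation. Any countable collection generates such a $\mathcal C$.

A *link* is a function $\Phi(\theta;q)\in\mathcal C$ with $\Phi(\theta;cq)=c\,\Phi(\theta;q)$ for all $c>0$. A model is in $\mathbb M_{\rm fin}$ if, for each $z$,
$$p(u\mid x,z)=\Phi\big(\theta(x,z);q_1(u),\dots,q_K(u)\big).\tag{3}$$
The link, the finite-dimensional parameter $\theta(x,z)$, the number $K$ and the positive smooth components $q_k$ are all unknown and may depend on $z$.

This class contains $\mathbb M_{\rm mix}$. Through the link $\theta_1q_1\prod_{k\ge2}(q_k/q_1)^{\theta_k}$, it also contains exponential families with arbitrary smooth base densities and sufficient statistics. For example, it contains the continuously confounded assignment $X=\mu(Z,U)+\tau(Z,U)\,\epsilon$, with arbitrary smooth $\mu$ and $\tau>0$, independent Gaussian $\epsilon$, and $Z$ possibly dependent on $U$.

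**Variability:** For $\mathbf z=(z_0,\dots,z_d)$, write $P_j=p(u\mid x,z_j)$ and $r=(P_1/P_0,\dots,P_d/P_0)$. Define
$$W_{\mathbf z}(x,u)=\det\begin{bmatrix}P_0&\nabla P_0\\ \vdots&\vdots\\ P_d&\nabla P_d\end{bmatrix}=P_0^{d+1}\det J_r .\tag{4}$$
Let $\mathcal V$ be the set of $(x,u)$ with $W_{\mathbf z}(x,u)\neq0$ for some $\mathbf z$. The BC theorem assumes $\mathcal V=\mathbb X\times\mathbb R^d$. Likelihood ratios are invariant under changes of coordinates, so whether $\mathcal V$ is dense can be read from the observed densities of $V$.

## 5 Identifiability

In each theorem, genericity or Gaussianity is required of the true model only. Appendix A contains the proofs.

### 5.1 The Generic Case

**Theorem 5.1.** *For every $K$ and almost every $q=(q_1,\dots,q_K)$, the following holds. Let $(f,p)$ be any model satisfying (3) with components $q$ for every $z$. Then these conditions are equivalent:*

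1. *(Identifiability) BGM $f$ is counterfactually identifiable in $\mathbb M_{\rm fin}$.*
2. *(Variability) $\mathcal V$ is dense in $\mathbb X\times\mathbb R^d$.*

*If $(f,p)\in\mathbb M_{\rm mix}$, both are also equivalent to identifiability in $\mathbb M_{\rm mix}$.*

One exceptional set of components serves all mechanisms, links and parameter functions. When $\mathcal Z$ is finite, using the same $q$ for every $z$ is no restriction, since we can pool the components of all strata.

The intuition is a count. At each treatment, an alternative model chooses $d$ functions, the coordinates of $g_x$, but must match $d+1$ densities. Its finitely many components can make up the difference at only finitely many treatments. Continuity in $x$ removes the remaining freedom.

For a proxy, variability becomes a matrix rank condition.

**Corollary 5.2.** *Suppose $U\perp(X,Z)\mid H$, where $H$ is hidden and $U\mid H=k$ has density proportional to $q_k$ for $k=1,\dots,K$. For almost every $q$, BGM $f$ is counterfactually identifiable in $\mathbb M_{\rm mix}$, or equivalently in $\mathbb M_{\rm fin}$, if and only if*
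$$\operatorname{rank}\big[\Pr(H=k\mid x,z)\big]_{z,k}\ge d+1\quad\text{for a dense set of }x.$$

Here $Z$ may be a noisy measurement of $H$, or an instrument that is itself confounded by $H$. If $Z\perp X\mid H$ and every treatment has positive density in every state, the rank equals that of the error matrix $[\Pr(z\mid H=k)]$. For a scalar outcome, one binary proxy associated with $H$ is then enough, whatever the value of $K$.

### 5.2 The Gaussian Case

An almost-everywhere statement does not decide any particular family. The next theorem has no exceptional set.

**Theorem 5.3.** *Suppose that*

1. *(Hidden states) $(f,p)\in\mathbb M_{\rm mix}$.*
2. *(Components) Each component is $e^{Q}$ for a polynomial $Q$ with $Q(u)\le C-c|u|$ for some $C,c>0$.*

*Then BGM $f$ is counterfactually identifiable in $\mathbb M_{\rm mix}$ if and only if $\mathcal V$ is dense.*

This covers $U\mid Z=z,H=k\sim\mathcal N(\mu_{z,k},\Sigma_{z,k})$ for all means, positive definite covariances and mixing weights. Alternative models may have any finite number of arbitrary smooth components. By analyticity, the variability condition only requires that, for a dense set of $x$, some $u$ has $(x,u)\in\mathcal V$.

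### 5.3 Finitely Many Treatments

For finite $\mathbb X$, we bound the number of hidden states. Let $\mathbb M_{\hat K}$ be the models (2) with at most $\hat K$ components, common to all $z$. For $S\subset\mathbb X$, let $e(S)$ be the dimension of the span of the true weight vectors $a(x,z)$ with $x\in S$ and $z\in\mathcal Z$.

**Theorem 5.4.** *For almost every $q$, a model in $\mathbb M_{\hat K}$ with components $q$ is counterfactually identifiable in $\mathbb M_{\hat K}$ if every partition of $\mathbb X$ into two or more nonempty blocks $S_i$ satisfies*
$$\sum_i\big(e(S_i)-d\big)>\hat K-d.$$

For example, take $n$ treatments, $m$ values of $Z$, and $\hat K=K>d$. Suppose the weights are in general position, so that $e(S)=\min(K,m|S|)$ for proper subsets $S$. The condition then holds whenever $n(m-d)>K-d$. Additional treatments can thus compensate for a coarse proxy.

### 5.4 Necessity of the Assumptions

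The necessity of variability holds for every model.

**Proposition 5.5.** *Let $\mathbb M$ be $\mathbb M_{\rm mix}$ or $\mathbb M_{\rm fin}$, and let $(f,p)\in\mathbb M$. If $\mathcal V$ is not dense, then $f$ is not counterfactually identifiable in $\mathbb M$. In particular, $d$ values of $Z$ never suffice.*

Some restriction on the true components is also needed, and so is finiteness.

**Proposition 5.6.**

1. *For every $d$, some model satisfies all hypotheses of the BC theorem but is not counterfactually identifiable in $\mathbb M_{\rm mix}$.*
2. *Let $\mathcal Z$ be finite. No model in $\mathbb M_{\rm mix}$ is counterfactually identifiable if alternatives may use countably many components in (2).*

## 6 Concluding Remarks

For generic or Gaussian noise components, variability identifies counterfactuals even when a finite hidden confounder breaks the backdoor criterion, and $d+1$ remains the required number of values of $Z$. The conditional law of $U$ is then determined up to one common change of coordinates. Hence the data also determine interventional distributions, and whether BC holds.

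These results concern population distributions. We leave open finite-sample guarantees, a full description of the exceptional components, and the sharpness of Theorem 5.4.

## A Proofs

### A.1 Proposition 5.5

**A direction that preserves all likelihood ratios.** Fix $z_0$, and put $P=p(u\mid x,z_0)$ and $r_z=p(u\mid x,z)/P$. Let $O$ be a nonempty open set disjoint from $\mathcal V$. By (4), the gradients $\nabla r_z$ span at most $d-1$ dimensions at each point of $O$. Choose $(x^*,u^*)\in O$ where this dimension takes its maximum $s$.

Choose ratios $w_i=r_{z_i}$, $i\le s$, with independent gradients there. Complete them to $w=(w_1,\dots,w_d)$ using coordinates of $u$, and choose the sign of $w_d$ so that $\det J_w>0$. Then $(x,u)\mapsto(x,w)$ maps a neighborhood $O'\subset O$ of $(x^*,u^*)$ diffeomorphically onto a box. By maximality of $s$, every $\nabla r_z$ lies in the span of $\nabla w_1,\dots,\nabla w_s$ on $O'$. So no $r_z$ depends on $w_d$ in this chart.

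**Moving mass in that direction.** Take bump functions $\beta(x)$ and $\chi(u)$ whose product is compactly supported in $O'$ and nonzero at $(x^*,u^*)$. Define
$$\psi=\beta\chi P^{2d},\qquad h=P^{-1}\det(\nabla w_1,\dots,\nabla w_{d-1},\nabla\psi).$$
In the chart, the density $P$ becomes $P/\det J_w$. Let $A$ be a smooth antiderivative of this function in $w_d$. Then $h=\partial_{w_d}\psi/\partial_{w_d}A$.

Take $\varepsilon>0$ with $\varepsilon\sup|h|<1$. On each $w_d$-segment of the box, $A$ and $A+\varepsilon\psi$ have positive derivatives and agree near both ends. The equation
$$A(x,w_1,\dots,w_{d-1},w_d')=A(x,w)+\varepsilon\psi(x,w)$$
therefore defines a diffeomorphism $w_d\mapsto w_d'$ of the segment. Extending by the identity gives a smooth family of diffeomorphisms $g_x$ of $\mathbb R^d$. Differentiate the equation in $w_d$ and use that $g_x$ preserves every $r_z$. This gives
$$\hat p(u\mid x,z):=p(g_x(u)\mid x,z)\det J_{g_x}(u)=p(u\mid x,z)\big(1+\varepsilon h(x,u)\big).$$
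With $\hat f_x=f_x\circ g_x$, equation (1) holds. The counterfactuals differ, because $g_{x^*}(u^*)\ne u^*$ while $g_x$ is the identity wherever $\beta(x)=0$.

**The alternative belongs to the class.** Write $P_i=p(u\mid x,z_i)$. We have
$$\nabla r_{z_i}=(P\nabla P_i-P_i\nabla P)/P^2,\qquad \nabla\psi=\beta P^{2d-1}(P\nabla\chi+2d\chi\nabla P).$$
Since $2s+1\le2d-1$, all denominators in $h$ cancel. Thus $h$ is $\beta(x)$ times an integer polynomial in $P_0,\dots,P_s,\chi$ and their gradients. Every monomial contains $\chi$ or one of its derivatives.

For $\mathbb M_{\rm fin}$, list the components used at $z_0,\dots,z_s$, the function $\chi$, and all their first derivatives. Adjoin the component $1$, and a component $e^t$ for each function $t$ in the list. Each $t$ is then a log-ratio of components. Hence $1+\varepsilon h$ is a function in $\mathcal C$ of the new components and the parameters $\varepsilon\beta(x),\theta(x,z_0),\dots,\theta(x,z_s)$. It is homogeneous of degree zero in the components, so its product with the original link is a link.

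For $\mathbb M_{\rm mix}$, the functions $h(x,\cdot)$ span a finite-dimensional space of compactly supported smooth functions. Choose a basis $\phi_1,\dots,\phi_L$ with $|\phi_l|<1$, and write $h=\sum_l c_l(x)\phi_l$. The $c_l$ are bounded because $h$ is. Now
$$1+\varepsilon h=\frac1{2L}\sum_{l,\pm}\big(1\pm\varepsilon Lc_l(x)\big)\big(1\pm\phi_l(u)\big).$$
For small $\varepsilon$, this makes $\hat p$ a nonnegative combination of the positive integrable functions $q_k(1\pm\phi_l)$. ∎

### A.2 Rigidity Lemmas

#### A.2.1 The Generic Case

**Lemma A.1.** *Almost every $q$ has the following property. Let $g_1,\dots,g_n$ be local diffeomorphisms near a point $\hat u$, with $u_i=g_i(\hat u)$ distinct. Let $\hat q$ consist of $\hat K$ positive smooth functions. For each $i$, let $F_i$ and $\hat F_i$ be vectors of $e_i$ links, with their parameters set to arbitrary values. Suppose that*

1. *(Rank) $F_i$ is a submersion at $q(u_i)$.*
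2. *(Matching) $F_i(q\circ g_i)\,|\det J_{g_i}|=\hat F_i(\hat q)$ near $\hat u$.*

*Then $\sum_i(e_i-d)\le\hat K-d$.*

*Proof.* There are countably many choices of $n$, $\hat K$, the $e_i$ and the links. Fix one with $e:=\sum_i e_i>\hat K+(n-1)d$. It suffices to show that almost no $q$ admits a configuration with these choices.

Replace $g_i$ by $g_i\circ g_1^{-1}$, and $\hat q$ by $(\hat q\circ g_1^{-1})|\det J_{g_1^{-1}}|$. Homogeneity of the links preserves Matching. So we may assume $g_1=\mathrm{id}$ and $\hat u=u_1$. Near $u_i$ we then have
$$F_i(q)-\hat F_i(\hat q\circ g_i^{-1})\,|\det J_{g_i^{-1}}|=0.\tag{5}$$

Taking $s$-jets at the points $u_i$ gives $e\,m_s$ scalar equations. They depend smoothly on the $s$-jets of $q$ at these points and on a finite vector $\omega$. This vector lists the link parameters, the points $u_i$, the $s$-jet of $\hat q$ at $u_1$, and the derivatives of orders $1,\dots,s+1$ of $g_i^{-1}$ at $u_i$ for $i\ge2$. Hence
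$$\dim\omega\le b+\hat Km_s+(n-1)d\,m_{s+1},$$
with $b$ independent of $s$. Since $m_s\to\infty$ and $m_{s+1}/m_s\to1$, we can fix $s$ with $\dim\omega<e\,m_s$.

Now perturb $q$ as in §2. Let $\eta\in\mathbb R^B$ collect the coefficients with $|\alpha|\le n(s+1)$, and hold the others fixed. Polynomials of this degree interpolate arbitrary $s$-jets at $n$ distinct points. So the affine map from $\eta$ to the $s$-jets of $\log q$ at $u_1,\dots,u_n$ is onto.

Consider the open set of $(\eta,\omega)$ on which the $u_i$ are distinct, the links are defined, the Jacobians are invertible, and Rank holds. A variation $\dot q$ changes $F_i(q)$ by $DF_i(q)\dot q$. The matrix $DF_i(q)$ has a smooth right inverse near $u_i$, so these changes realize all $s$-jets, simultaneously for all $i$.

The jet equations therefore define a submersion to $\mathbb R^{e\,m_s}$. Their solution set is empty or a manifold of dimension $B+\dim\omega-e\,m_s<B$. Its projection to $\mathbb R^B$ is Lebesgue null.

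With all coefficients free, the solution set is locally closed in $[-1,1]^{\mathbb N}\times\mathbb R^{\dim\omega}$. It is thus $\sigma$-compact, and its projection is measurable. By Fubini's theorem, this projection has probability zero. ∎

#### A.2.2 The Gaussian Case

Let $Q_1,\dots,Q_K$ be distinct polynomials with $Q_k(0)=0$ that satisfy the growth bound of Theorem 5.3. Put $y_k=e^{Q_k}$ and $P_j=\sum_k a_{jk}y_k$ for $j=0,\dots,d$, where no column of the real matrix $(a_{jk})$ is zero. Assume that the determinant $W$ in (4) is not identically zero.

Let $E=\mathbb R(u,y)$, a field of meromorphic functions. Define
$$\rho=\frac{P_0}{\det J_r}=\frac{P_0^{d+2}}W,\qquad D_i=\sum_l(J_r^{-1})_{li}\,\partial_{u_l}.$$
Thus $D_i$ is differentiation with respect to $r_i$, and $\rho$ is, up to sign, the density $P_0$ in the coordinates $r$. Let $I\subset E$ be the smallest field that contains $\mathbb R$, $r$ and $\rho$ and is closed under the $D_i$.

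**Lemma A.2.** *$E$ is algebraic over $I$.*

*Proof.* Let $\mathcal D_0$ be the $E$-vector space of derivations of $E$ vanishing on $\mathbb R(r)$. Let $\mathcal D\subset\mathcal D_0$ consist of those vanishing on $I$. In characteristic zero, it suffices to prove $\mathcal D=0$. Suppose otherwise.

**Step 1: a derivation commuting with the $D_i$.** For $\delta\in\mathcal D_0$, set
$$\xi=\delta u,\qquad \lambda_k(\delta)=\delta y_k/y_k-\delta Q_k,\qquad\kappa=\delta P_0/P_0 .$$
Since $\delta r=0$, we have $\delta P_j=\kappa P_j$ for all $j$. Expanding $\delta P_j$ gives
$$-\kappa P_j+\xi\cdot\nabla P_j=-\sum_k a_{jk}\lambda_ky_k,\qquad j=0,\dots,d.\tag{6}$$
This system for $(-\kappa,\xi)$ has determinant $W$. If $\lambda=0$, then $\xi=0$, so $\delta y=0$ and $\delta=0$. Hence the linear map $\lambda:\mathcal D_0\to E^K$ is injective.

For $\delta\in\mathcal D$, the commutator $[D_i,\delta]$ is in $\mathcal D$, because $D_iI\subset I$. From $D_iy_k=y_kD_iQ_k$ we compute
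$$\frac{[D_i,\delta]y_k}{y_k}=D_i\Big(\frac{\delta y_k}{y_k}\Big)-\delta D_iQ_k,$$
and hence $\lambda([D_i,\delta])=D_i\lambda(\delta)$. So $\lambda(\mathcal D)$ is stable under every $D_i$.

Take the reduced row echelon basis of $\lambda(\mathcal D)$. Applying $D_i$ to a basis vector gives a vector of this space with zeros at all pivots, hence the zero vector. The basis vectors are therefore real constants. Let $\Lambda\subset\mathbb R^K$ be their real span. Fix $\delta\in\mathcal D$ with $\lambda=\lambda(\delta)\in\Lambda\setminus\{0\}$. By injectivity, $\delta$ commutes with every $D_i$.

**Step 2: a divergence equation.** The matrix $S=J_r^{-1}$ has entries $S_{li}=D_iu_l$, so $\delta S=J_\xi S$. Since $\rho=P_0\det S$, we get $0=\delta\rho/\rho=\kappa+\operatorname{div}\xi$. Equation (6) becomes
$$\operatorname{div}(P_j\xi)=-\sum_k a_{jk}\lambda_ke^{Q_k}.\tag{7}$$
We cannot integrate this directly, because $\xi$ may have poles. The next step controls them.

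**Step 3: the denominator.** Let $\Gamma$ be the additive group generated by the $Q_k$. Exponentials of distinct polynomials without constant terms are linearly independent over $\mathbb R(u)$. Thus $E$ is the fraction field of $\bigoplus_{\gamma\in\Gamma}\mathbb R(u)e^\gamma$. By Cramer's rule in (6), there are finite expansions
$$W=\sum_\gamma w_\gamma e^\gamma,\qquad W\xi=\sum_\gamma\zeta_\gamma e^\gamma,$$
with polynomials $w_\gamma$ and polynomial vector fields $\zeta_\gamma$. We claim that
$$\zeta_\gamma\cdot\nabla w_{\gamma'}=0\qquad\text{for all }\gamma,\gamma'.\tag{8}$$

Let $c\in\Lambda^\perp\subset\mathbb R^K$ and $R=\sum_k c_kQ_k$. Every $\delta'\in\mathcal D$ satisfies $c\cdot\lambda(\delta')=0$, that is, $\sum_k c_k\delta'y_k/y_k=\delta'R$. By Rosenlicht's result, $R$ is algebraic over $I$. Hence $\xi\cdot\nabla R=\delta R=0$. Comparing coefficients gives $\zeta_\gamma\cdot\nabla R=0$ for every $\gamma$.

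Fix $\gamma$. Let $\nu$ be the derivation of $E$ that acts as $\zeta_\gamma\cdot\nabla$ on $\mathbb R(u)$ and kills every $e^{\gamma'}$. It exists by the direct sum description of $E$. It kills each $P_j$, so $\nu\in\mathcal D_0$.

By the previous paragraphs, $\lambda(\nu)=-(\zeta_\gamma\cdot\nabla Q_k)_k$ is orthogonal to $\Lambda^\perp$. It therefore lies in the $E$-span of $\Lambda$, which is $\lambda(\mathcal D)$. Injectivity gives $\nu\in\mathcal D$, so $\nu\rho=0$. As $W=P_0^{d+2}/\rho$, we obtain $\nu W=0$, which is (8).

**Step 4: integration.** The group $\Gamma$ is free of finite rank. Choose a basis, order $\Gamma$ lexicographically, and embed $E$ in the corresponding field of iterated Laurent series $\sum_\gamma b_\gamma(u)e^\gamma$. The termwise rule
$$\partial_l(be^\gamma)=(\partial_lb+b\,\partial_l\gamma)e^\gamma$$
defines a derivation of this field. It agrees with ordinary differentiation on finite sums, and hence on $E$.

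Let $w\neq0$ be the coefficient of the lowest term of $W$. The geometric series shows that all coefficients of $1/W$ lie in $\mathbb R[u,1/w]$. Choose $j,k$ with $a_{jk}\lambda_k\neq0$, and let $\zeta$ be the coefficient of $e^{Q_k}$ in $P_j\xi$. Then $\zeta$ is a finite $\mathbb R[u,1/w]$-combination of the $\zeta_\gamma$. So $\zeta\cdot\nabla w=0$ by (8), and $w^{2N}\zeta$ is polynomial for large $N$.

Take the $e^{Q_k}$ term of (7) and multiply it by $w^{2N}$:
$$\operatorname{div}\big(w^{2N}\zeta\,e^{Q_k}\big)=-a_{jk}\lambda_k\,w^{2N}e^{Q_k}.$$
The vector field on the left is smooth and decays exponentially with its derivatives. Its divergence therefore integrates to zero over $\mathbb R^d$. The right side has a nonzero integral, a contradiction. ∎

### A.3 Theorem 5.1

Proposition 5.5 gives necessity in both classes. For sufficiency, let $q$ satisfy Lemma A.1, and let $(\hat f,\hat p)\in\mathbb M_{\rm fin}$ satisfy (1).

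Fix $\mathbf z$ and $\hat u$. Pool the alternative's components at $z_0,\dots,z_d$ into one vector $\hat q$ of length $\hat K$. Consider the open set
$$O=\{x:W_{\mathbf z}(x,g_x(\hat u))\neq0\}.$$
For $x\in O$, let $F_x$ be the vector of the $d+1$ true links at $(x,z_0),\dots,(x,z_d)$. Euler's identity gives $F_x(q)=DF_x(q)\,q$, and the chain rule gives $\partial_l(F_x\circ q)=DF_x(q)\,\partial_lq$. All columns of the matrix in (4) thus lie in the range of $DF_x$. Hence $F_x$ is a submersion at $q(g_x(\hat u))$.

Suppose $x_1,\dots,x_n\in O$ give distinct points $g_{x_i}(\hat u)$. By (1), Lemma A.1 applies with $e_i=d+1$, and yields $n\le\hat K-d$. The continuous map $x\mapsto g_x(\hat u)$ therefore has finite range on $O$, so it is locally constant there.

Since $\mathbf z$ and $\hat u$ were arbitrary, $\partial_xg_x(\hat u)=0$ whenever $(x,g_x(\hat u))\in\mathcal V$. These pairs $(x,\hat u)$ are dense, because $(x,\hat u)\mapsto(x,g_x(\hat u))$ is a homeomorphism. By continuity, $\partial_xg=0$ everywhere. As $\mathbb X$ is connected, $g_x$ does not depend on $x$. Identifiability in the subclass $\mathbb M_{\rm mix}$ follows. ∎

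### A.4 Corollary 5.2

Let $q$ satisfy Lemma A.1. If $(x,u)\in\mathcal V$, the submersion argument of §A.3 shows that the weight matrix at $x$ has rank at least $d+1$. So density of $\mathcal V$ implies the rank condition.

Conversely, fix $x$ and $\mathbf z$ with $d+1$ independent weight vectors, and let $F$ be the corresponding surjective linear map. Suppose $W_{\mathbf z}(x,\cdot)$ vanishes on a nonempty open set. Construct $w$ and $A$ there as in §A.1, for this $x$ and these values of $z$. In the chart $(w_1,\dots,w_{d-1},A)$, the density $P_0$ equals $1$, and no ratio depends on the last coordinate. Small translations of that coordinate therefore preserve all $d+1$ densities.

These translations satisfy the hypotheses of Lemma A.1 for arbitrarily large $n$, with $\hat q=q$ and $F_i=\hat F_i=F$. This contradicts $n\le K-d$. Hence $W_{\mathbf z}(x,\cdot)$ is nonzero on a dense set. The rank condition thus implies that $\mathcal V$ is dense, and Theorem 5.1 completes the proof. ∎

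### A.5 Theorem 5.3

Necessity is Proposition 5.5. For sufficiency, let $(\hat f,\hat p)\in\mathbb M_{\rm mix}$ satisfy (1). Fix $x_0$ and $\mathbf z$ with $W_{\mathbf z}(x_0,\cdot)\not\equiv0$.

Pool the true components at $z_0,\dots,z_d$, rescale them so that $Q_k(0)=0$, and merge duplicates. They are then linearly independent, so their weights are continuous in $x$. Call $k$ *active* at $x$ if its weight is nonzero for some $z_j$. Choose a ball $B$ around $x_0$ on which $W_{\mathbf z}(x,\cdot)\not\equiv0$ and every index active at $x_0$ stays active. Fix such an index $k$.

**A countable set of Taylor series.** Fix $\hat u$. Take the Taylor series at $\hat u$ of the alternative's components at $z_0,\dots,z_d$. Let $L_s$ be the subfield of the fraction field of $\mathbb R[[t_1,\dots,t_d]]$ generated over $\mathbb R$ by these series and their derivatives of order at most $s$. It has finite transcendence degree and does not depend on $x$.

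Let $\Sigma_s$ be the set of series $\sigma$ without constant term such that $\sigma$ and $e^\sigma$ are both algebraic over $L_s$. This is a $\mathbb Q$-vector space. By Ax's theorem, its dimension is at most the transcendence degree of $L_s$. Hence $\Sigma=\bigcup_s\Sigma_s$ is countable.

**Transporting the invariants.** Let $x\in B$ satisfy $W_{\mathbf z}(x,g_x(\hat u))\ne0$. Form $E$ and $I$ as in §A.2.2 from the components active at $x$. Since $J_{g_x}$ is invertible, composing with $g_x$ and taking Taylor series at $\hat u$ embeds $E$ in the fraction field above.

Define $\hat r$, $\hat\rho$ and $\hat D_i$ from $\hat p$ by the formulas of §A.2.2. By (1),
$$\hat r=r\circ g_x,\qquad\hat\rho=\pm\rho\circ g_x,\qquad \hat D_i(\phi\circ g_x)=(D_i\phi)\circ g_x .$$
The series $\hat r$ and $\hat\rho$ lie in $\bigcup_sL_s$, and this field is closed under the $\hat D_i$. It therefore contains the image of $I$. By Lemma A.2, the images of $Q_k$ and $e^{Q_k}$ are algebraic over some $L_s$. So the Taylor series of $Q_k\circ g_x$, with its constant term removed, belongs to $\Sigma$.

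**From countability to constancy.** It follows that $x\mapsto\nabla(Q_k\circ g_x)(\hat u)$ has countable range on the open set of such $x$. Being continuous, it is locally constant there. Thus $\partial_x\nabla(Q_k\circ g_x)(\hat u)=0$ at every $(x,\hat u)\in B\times\mathbb R^d$ with $W_{\mathbf z}(x,g_x(\hat u))\neq0$.

These points are dense in $B\times\mathbb R^d$, because each $W_{\mathbf z}(x,\cdot)$ is a nonzero analytic function. The derivative therefore vanishes on all of $B\times\mathbb R^d$. So $Q_k\circ g_x-Q_k\circ g_{x_0}$ is constant in $\hat u$ for each $x\in B$. Both terms have the same finite supremum $\sup Q_k$, so the constant is zero.

This holds for every $k$ active at $x_0$. If $r$ is the ratio map at $x_0$, we conclude that $r\circ g_x=r\circ g_{x_0}$ for $x\in B$. Differentiate at $x_0$ and use (4). This gives $\partial_xg_x(\hat u)|_{x=x_0}=0$ whenever $W_{\mathbf z}(x_0,g_{x_0}(\hat u))\ne0$. Since $x_0$ and $\mathbf z$ were arbitrary, density of $\mathcal V$ finishes the proof as in §A.3. ∎

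### A.6 Theorem 5.4

Let $q$ satisfy Lemma A.1, and let an alternative in $\mathbb M_{\hat K}$ satisfy (1). Each $\hat u$ partitions $\mathbb X$ according to the value of $g_x(\hat u)$. In any nonempty open set, choose $\hat u$ with the largest number of blocks. Nearby partitions refine this one by continuity, and so equal it by maximality. Near $\hat u$, the maps $g_x$ with $x$ in a block $S_i$ thus coincide with a single map $g_i$.

For each block, choose $e(S_i)$ pairs $(x,z)$ with $x\in S_i$ and independent weight vectors. They define a surjective linear map $F_i$, and the alternative's weights at the same pairs define $\hat F_i$. Lemma A.1 gives $\sum_i(e(S_i)-d)\le\hat K-d$. By hypothesis, there is only one block. The maps $g_x$ therefore agree on a dense set, and hence everywhere.

For the example in §5.3, the inequality $n(m-d)>K-d>0$ implies $m>d$. So every block contributes at least $1$ to the sum. If some block has $e(S_i)=K$, the sum exceeds $K-d$. Otherwise it equals $\sum_i(m|S_i|-d)\ge n(m-d)>K-d$. ∎

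### A.7 Proposition 5.6

**Part 1.** Identify $\mathbb R^d$ smoothly with $(0,1)^d$. Take $\mathbb X=(0,1)$, $\mathcal Z=\{0,\dots,d\}$ and $f_x=\mathrm{id}$. Let $p(u\mid x,0)=1$, and $p(u\mid x,j)=2u_j$ for $j\ge1$. Then BC holds and $W\equiv2^d$.

Define the diffeomorphisms
$$g_x(u)=\big((1-x)u_1+xu_1^2,\ u_2,\dots,u_d\big).$$
The densities $\hat p$ given by (1) are polynomials in $u$ of degree at most three with nonnegative coefficients. They are therefore mixtures of finitely many fixed monomial components. The model with $\hat f_x=g_x$ lies in $\mathbb M_{\rm mix}$, produces the same data, and has different counterfactuals.

**Part 2.** Let $\beta$ be a nonzero bump function supported in the interior of a closed cube in $\mathbb X$. Let $g_x$ be the flow of a nonzero compactly supported smooth vector field for time $\varepsilon\beta(x)$. This family depends on $x$. Equation (1) gives $\hat p=p\,(1+h_z)$, where each $h_z$ is supported in a fixed compact set and tends to zero with all derivatives as $\varepsilon\to0$.

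Expand $h_z$ in a real Fourier series in $x$ on the cube. Multiply by a cutoff with values in $[0,1]$ that is supported in the cube and equals one on the support of $\beta$. This gives $h_z=\sum_l c_l(x)b_l(u)$, with $|c_l|\le1$ and $b_l$ smooth.

Fix positive weights $\pi_l$ that sum to one and decay polynomially in the frequency. Integration by parts gives $\sup|b_l|<\pi_l$ for all $l$ and $z$ once $\varepsilon$ is small. Then
$$1+h_z=\sum_{l,\pm}\frac{\pi_l}2\big(1\pm c_l(x)\big)\Big(1\pm\frac{b_l(u)}{\pi_l}\Big).$$
So $\hat p$ is a countable mixture of the positive, smooth, integrable components $q_k(1\pm b_l/\pi_l)$. With $\hat f_x=f_x\circ g_x$, it produces the same data and different counterfactuals. ∎
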